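# Constrained Dynamics of Kinematic Trees in Linear Time by Counting Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sathya, Bruyninckx, Decré and Pipeleers showed that the constrained dynamics of a kinematic tree with $n$ joints, $m$ constraint rows and depth $d$ is computed by the Popov–Vereshchagin (PV) solver in $O(n+m^2d+m^3)$ operations. They also showed that this solver produces the inverse operational space inertia matrix (OSIM), and that $O(n+m)$ operations suffice if that matrix is not needed. We give short proofs under their assumptions: link inertias are positive definite, each equality constraint acts on one link, hard constraints are linearly independent, and soft constraints have diagonal weights. The $O(n+m)$ bound follows from a count. The link equations form a square nonsingular system, so eliminating any subtree leaves exactly six equations. No cost-to-go function, singular value decomposition or rank decision is needed. The PV recursions follow from one substitution, and the OSIM identity from comparing two expressions for the constraint residual. All operation counts refer to exact arithmetic.

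## I. Introduction

A robot in contact with its environment obeys motion constraints in addition to those of its joints. Simulators and predictive controllers solve the resulting equations at every time step, which makes linear-time algorithms valuable. Such algorithms are easier to check and adapt when their proofs are short.

Without the additional constraints, the force transmitted to a subtree is an affine function of its parent's acceleration. The articulated body algorithm (ABA) [1] propagates this function. With hard constraints the function may not exist, because the subtree may forbid some accelerations of its parent. Exact recursive solvers therefore separate the permitted directions from the forbidden ones and propagate different objects for each. Much of their derivation is spent on this separation.

The separation can be avoided. A subtree always imposes six linear equations on the *pair* formed by the acceleration and the force. If we do not solve these equations for the force, ordinary row elimination propagates them.

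### A. Related work

Popov and Vereshchagin [2] obtained a recursive solver for chains with end-effector constraints. Sathya et al. [3] derived it by dynamic programming on a linear quadratic regulator (LQR) problem, extended it to floating-base trees, and identified its dual Hessian with the inverse OSIM. They also gave two $O(n+m)$ solvers. PV-soft treats penalized constraints, and PV-early treats hard constraints using a singular value decomposition (SVD) at each joint. Brandl et al. [4] and Bae and Haug [5] obtained closely related recursions for closed loops. Later work computes the inverse OSIM in $O(n+m^2)$ operations [6], and enforces hard constraints by proximal iterations of linear cost each [7].

Exact linear-time methods for equality-constrained LQR include those of Laine and Tomlin [8], Yang et al. [9] and Vanroye et al. [10]. Each propagates a cost together with the constraints that remain to be satisfied. Sousa-Pinto and Orban [11] are closest to us in their use of affine relations. They propagate relations between states, solve a reduced LQR problem, and then propagate relations between costates. We use one relation in both kinds of variable, which is what fixes its dimension.

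Our tools are classical. Ascher et al. [12] interpreted the ABA as elimination in an augmented linear system, and Xie and Dellaert [13] developed this view with factor graphs. Baraff [14] solved a related sparse system in linear time, with a separate dense solve for auxiliary constraints. On a chain, the elimination in Section V is essentially banded factorization with row pivoting, which Wright [15] used in optimal control. Passing on implicit equations in place of a Riccati matrix goes back at least to Abramov [16]. General solvers for systems of small treewidth [17], [18] would also give a linear bound if applied to the equations of Section V. We use none of these results as a black box.

### B. Contributions

The results reproved here are due to [3]. Our contribution is the proofs.

*1) The $O(n+m)$ bound.* Under the assumptions in the abstract, a count of equations shows that one elimination rule solves the problem in linear time. The rule covers hard and soft constraints, fixed and floating bases, and joints with several degrees of freedom (d.o.f.). It also returns the multipliers.

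*2) The PV solver and the OSIM.* We carry the constraint residual alongside the joint force in the usual ABA induction, in the spirit of [4]. This gives the five PV recursions at once, and the OSIM identity without further calculation.

### C. Organization

Section II sets up the equations and states the theorem. Sections III, IV and V prove its three parts. Section V depends only on Section II and can be read directly after it. Section VI interprets the count and compares the proofs, and Section VII concludes.

## II. Background

### A. Notation and convention

The links are numbered $1,\dots,n$, and link $0$ is the world. Link $i$ has parent $\pi(i)<i$ and a set of children $\gamma(i)$. Its *subtree* consists of itself and its descendants. All spatial quantities are expressed in one inertial frame.

| Symbol | Meaning |
|---|---|
| $a_i\in\mathbb R^6$, $\ddot q_i\in\mathbb R^{n_i}$ | link and joint accelerations, with $a_0$ given |
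| $S_i\in\mathbb R^{6\times n_i}$ | motion subspace, of full column rank |
| $H_i\in\mathbb R^{6\times6}$ | link inertia, symmetric positive definite |
| $b_i\in\mathbb R^6$ | bias acceleration |
| $f_i\in\mathbb R^6$ | sum of actuator, bias and external forces |
| $K_i\in\mathbb R^{m_i\times6}$, $k_i\in\mathbb R^{m_i}$ | constraint $K_ia_i=k_i$, with $m=\sum_i m_i$ |
| $R_i\in\mathbb R^{m_i\times m_i}$ | diagonal nonnegative compliance |
| $\lambda_i\in\mathbb R^{m_i}$ | constraint multipliers |

The usual $O(n)$ kinematic sweep supplies $S_i,H_i,b_i,f_i$, and we treat them as data. A floating base is a link joined to the world with $S_i=I$. We write $\ddot q$ and $\lambda$ for the stacked vectors, and $R=\operatorname{diag}(R_i)$. A constraint row is *hard* if its compliance is zero and *soft* otherwise.

### B. Gauss' principle

The accelerations minimize

$$\sum_{i=1}^n\left(\tfrac12a_i^TH_ia_i-f_i^Ta_i\right)\quad\text{subject to}\quad a_i=a_{\pi(i)}+S_i\ddot q_i+b_i \tag{1}$$

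and to the hard rows. Each soft row with compliance $\rho$ adds its squared residual, divided by $2\rho$, to the objective.

Unrolling the recursion gives $a_i=J_i\ddot q+c_i$ with $c_i$ constant. Block column $j$ of $J_i$ is $S_j$ if $i$ lies in the subtree of $j$, and is zero otherwise. Put

$$M=\sum_iJ_i^TH_iJ_i,\qquad g=\sum_iJ_i^T(f_i-H_ic_i),$$

and let $J$ and $h$ stack the $K_iJ_i$ and the $k_i-K_ic_i$. The joint-space inertia $M$ is positive definite: if $J_iu=0$ for all $i$, then $S_iu_i=0$ for all $i$, so $u=0$. The inverse OSIM is $\Lambda^{-1}=JM^{-1}J^T$.

Define the multiplier of a soft row as its residual divided by its compliance. The necessary and sufficient optimality conditions of this convex quadratic program are then

$$M\ddot q+J^T\lambda=g,\qquad J\ddot q-R\lambda=h. \tag{2}$$

As in [3], we assume that **the hard rows of $J$ are linearly independent**. Then (2) is nonsingular. Indeed, a solution with $g=0$ and $h=0$ satisfies $\ddot q^TM\ddot q+\lambda^TR\lambda=0$. Hence $\ddot q=0$ and $\lambda$ vanishes on the soft rows, after which $J^T\lambda=0$ gives $\lambda=0$.

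### C. The link equations

Introduce a joint reaction force $p_i\in\mathbb R^6$ for each link, and consider

$$a_i=a_{\pi(i)}+S_i\ddot q_i+b_i, \tag{3a}$$

$$p_i=H_ia_i+K_i^T\lambda_i-f_i+\sum_{j\in\gamma(i)}p_j, \tag{3b}$$

$$S_i^Tp_i=0, \tag{3c}$$

$$K_ia_i-R_i\lambda_i=k_i. \tag{3d}$$

Equations (3a) and (3b) merely define the $a_i$ and $p_i$ in terms of $(\ddot q,\lambda)$. In particular, $p_i$ is the sum of $H_ja_j+K_j^T\lambda_j-f_j$ over the subtree of $i$. Therefore $S_i^Tp_i$ is block $i$ of

$$\sum_jJ_j^T(H_ja_j+K_j^T\lambda_j-f_j)=M\ddot q+J^T\lambda-g.$$

So (3c) is the first equation of (2), and (3d) is the second. Each link contributes $12+n_i+m_i$ equations and equally many unknowns. Since (2) has exactly one solution, **(3) is a square nonsingular system**.

### D. The result

**Theorem** (Sathya et al. [3]). *Consider a kinematic tree of depth $d$, with a fixed or floating base and constraints on any of its links. Assume that each $H_i$ is positive definite, each $S_i$ has full column rank, $R$ is diagonal and nonnegative, and the hard rows of $J$ are independent.*

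*(a) If all rows are hard, the PV solver computes the solution $(\ddot q,\lambda)$ of (2) in $O(n+m^2d+m^3)$ operations. Its backward sweep produces $L_0^A=JM^{-1}J^T$ in $O(n+m^2d)$ operations.*

*(b) If all rows are soft, the ABA with modified inertias and forces solves (2) in $O(n+m)$ operations.*

*(c) If all rows are hard, or more generally for any mixture of hard and soft rows, (2) can be solved exactly in $O(n+m)$ operations.*

## III. Derivation of the PV solver

### A. Problem formulation

Let $R=0$. In this section, pad each $K_i$ and $k_i$ with zeros to $m$ rows, placed according to the stacking of $\lambda$. The term $K_i^T\lambda_i$ then becomes $K_i^T\lambda$.

Fix an *arbitrary* $\lambda\in\mathbb R^m$. Equations (3a)–(3c) have a unique solution, with $\ddot q=M^{-1}(g-J^T\lambda)$. The constraint residual of the subtree of $i$ is

$$r_i=K_ia_i-k_i+\sum_{j\in\gamma(i)}r_j. \tag{4}$$

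We use (3b) and (4) also to define $p_0$ and $r_0$, taking $H_0,K_0,f_0,k_0$ to be zero.

### B. Recursive solution

We show, from the leaves to the root, that

$$\begin{bmatrix}p_i\\ r_i\end{bmatrix}=W_i\begin{bmatrix}a_i\\ \lambda\\ 1\end{bmatrix},\qquad W_i=\begin{bmatrix}H_i^A&K_i^{AT}&-f_i^A\\ K_i^A&-L_i^A&l_i\end{bmatrix}, \tag{5}$$

where $W_i$ does not depend on $\lambda$, and $H_i^A$ is symmetric positive definite for $i\ge1$.

Suppose this holds for a link $j\geq1$. Then $D_j=S_j^TH_j^AS_j$ is invertible, and (3a), (3c) and (5) give

$$\ddot q_j=D_j^{-1}S_j^T\left(f_j^A-H_j^A(a_{\pi(j)}+b_j)-K_j^{AT}\lambda\right). \tag{6}$$

Write $\Omega_j=S_jD_j^{-1}S_j^T$, $P_j=I-H_j^A\Omega_j$ and $u_j=f_j^A-H_j^Ab_j$. Then (3a) reads

$$a_j=P_j^Ta_{\pi(j)}-\Omega_jK_j^{AT}\lambda+b_j+\Omega_ju_j.$$

Substituting this in (5) expresses $(p_j,r_j)$ as the product of

$$\widehat W_j=\begin{bmatrix}P_jH_j^A&P_jK_j^{AT}&-P_ju_j\\ K_j^AP_j^T&-(L_j^A+K_j^A\Omega_jK_j^{AT})&l_j+K_j^A(b_j+\Omega_ju_j)\end{bmatrix} \tag{7}$$

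with $(a_{\pi(j)},\lambda,1)$. Consequently, if (5) holds for all children of $i$ (vacuously so at a leaf), then (3b) and (4) give it for $i$, with

$$W_i=\begin{bmatrix}H_i&K_i^T&-f_i\\ K_i&0&-k_i\end{bmatrix}+\sum_{j\in\gamma(i)}\widehat W_j. \tag{8}$$

Finally, $\Omega_jH_j^A\Omega_j=\Omega_j$ implies $P_jH_j^A=P_jH_j^AP_j^T\succeq0$. Hence $H_i^A\succeq H_i$, which completes the induction. The five distinct blocks of (8) are the five PV recursions of [3].

### C. Connection to the OSIM

The total residual $r_0=J\ddot q-h$ now has two expressions:

$$K_0^Aa_0+l_0-L_0^A\lambda\;=\;JM^{-1}g-h-JM^{-1}J^T\lambda.$$

They agree for every $\lambda$, so $L_0^A=JM^{-1}J^T$. This matrix is invertible because $J$ has full row rank. The remaining equations (3d) say that $r_0=0$, which determines $\lambda$.

### D. Algorithm

**Algorithm 1 (PV solver).**

1. For $i=n,\dots,0$, compute $W_i$ from (7) and (8).
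2. Solve $L_0^A\lambda=K_0^Aa_0+l_0$.
3. For $i=1,\dots,n$, compute $\ddot q_i$ from (6) and $a_i$ from (3a).

*Computational complexity.* Let $\mu_i$ be the number of constraint rows in the subtree of $i$. Only these rows of $K_i^A$ and $l_i$, and the corresponding principal block of $L_i^A$, can be nonzero. Storing only those entries, the work for link $i$, including the addition of $\widehat W_i$ to its parent, is $O(1+\mu_i^2)$. Subtrees rooted at the same depth are disjoint, so $\sum_{i\geq1}\mu_i^2\le m^2d$. Step 2 costs $O(m^3)$. This proves (a). ∎

**Remark 1.** If the whole tree hangs from a floating base with index $1$, then (3c) and (3d) give $p_1=0$ and $r_1=0$. By (5), these are linear equations in $(a_1,\lambda)$. When $L_1^A$ is invertible, eliminating $\lambda$ first gives the alternative base formula of [3]:

$$\left(H_1^A+K_1^{AT}(L_1^A)^{-1}K_1^A\right)a_1=f_1^A-K_1^{AT}(L_1^A)^{-1}l_1.$$

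## IV. Soft Gauss' principle

If all rows are soft, (3d) gives $\lambda_i=R_i^{-1}(K_ia_i-k_i)$. Substituting this in (3b) leaves the equations of an unconstrained tree with inertias and forces

$$H_i+K_i^TR_i^{-1}K_i,\qquad f_i+K_i^TR_i^{-1}k_i.$$

Since $R_i$ is diagonal, these updates and the recovery of $\lambda$ cost $O(m)$ in total. Algorithm 1 without constraints is the ABA and costs $O(n)$. This proves (b). ∎

## V. Early multiplier resolution by counting

### A. Problem formulation

We may assume that each link other than the world has at most two children and at most one constraint row. To arrange this, attach to link $i$ a chain of $|\gamma(i)|+m_i$ massless welded links, for which $n_j=0$ and $H_j,f_j,b_j$ vanish. Move one original child or one constraint row of $i$ to each of them.

This adds at most $n+m$ links. Each has the same acceleration as the link it came from, so (2) is unchanged. The equivalence of (2) and (3) did not use definiteness of the $H_i$. Thus (3) is still square and nonsingular.

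### B. Recursive solution

We visit the links, children before parents, and set some equations and unknowns aside at each visit. The rest form the *active system*. We maintain the following invariant, which holds at the start.

> The active system is square and nonsingular. It consists of the equations (3) of the unvisited links and, for each visited link $j$ whose parent is unvisited or is the world, six equations
> $$E_ja_{\pi(j)}+F_jp_j=e_j. \tag{9}$$

At link $i$ we eliminate the unknowns

$$z_i=\left(a_i,\ \ddot q_i,\ \lambda_i,\ (p_j)_{j\in\gamma(i)}\right),$$

whose number is $s_i=6+n_i+m_i+6|\gamma(i)|$. They occur only in the $12+n_i+m_i$ equations of link $i$ and in the $6|\gamma(i)|$ equations (9) of its children. These are **$s_i+6$ equations**, and they have the form

$$A_iz_i+B_iw_i=t_i,\qquad w_i=(a_{\pi(i)},p_i). \tag{10}$$

The columns of $A_i$, extended by zeros, are columns of the nonsingular active matrix. They are therefore independent. Gaussian elimination with row pivoting, or a QR factorization, turns (10) into

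$$\begin{bmatrix}U_i\\0\end{bmatrix}z_i+\begin{bmatrix}C_i\\ [\,E_i\ \ F_i\,]\end{bmatrix}w_i=\begin{bmatrix}v_i\\ e_i\end{bmatrix}, \tag{11}$$

where $U_i$ is $s_i\times s_i$, triangular and invertible.

The first $s_i$ rows determine $z_i$ from $w_i$, and we set them aside together with $z_i$. The last six rows are (9) for link $i$. After the row operations, the old active matrix is block triangular, with $U_i$ and the new active matrix as its diagonal blocks. The new active matrix is therefore square and nonsingular, and the invariant is preserved.

After all visits, only the equations $F_ip_i=e_i-E_ia_0$ for $i\in\gamma(0)$ are active. By the invariant, each of these $F_i$ is invertible. We solve for these $p_i$ and substitute back.

### C. Algorithm

**Algorithm 2 (linear-time solver).**

1. Split the links as in Section V-A.
2. From the leaves to the root, assemble (10) and reduce it to (11).
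3. For each child $i$ of the world, solve $F_ip_i=e_i-E_ia_0$.
4. From the root to the leaves, solve $U_iz_i=v_i-C_iw_i$. This gives $\ddot q_i$, $\lambda_i$, and $w_j$ for every child $j$ of $i$.

*Computational complexity.* There are at most $2n+m$ links, and $s_i\le25$ for each. Every link therefore costs $O(1)$ operations. This proves (c). ∎

**Remark 2.** Let all rows be hard and independent. Set $a_0$ and all $b_i,f_i$ to zero, and let the $k_i$ stack to $-y$. Then (2) gives $\lambda=\Lambda y$. Algorithm 2 thus multiplies a vector by the OSIM in $O(n+m)$ operations. The extra invertibility assumption in Remark 1, on which the fast OSIM method of [3] relies, is not needed.

**Remark 3.** Independence of the hard rows can be dropped if exact zero tests are allowed. Reduce (10) to row echelon form with the columns of $z_i$ first. Rows with a pivot in $z_i$ can be satisfied for any $w_i$, with the nonpivot entries of $z_i$ set to zero. An inconsistent row shows that the constraints are infeasible. The other nonzero rows have pivots in $w_i$, so there are at most twelve, and we pass them on in place of (9). Step 3 then either chooses a solution or detects infeasibility. The cost remains $O(n+m)$.

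## VI. Physical interpretation and discussion

### A. What the six equations mean

Equation (9) lists the pairs of parent acceleration and joint force that a subtree admits. For an unconstrained subtree it can be solved for the force, which recovers the articulated inertia. For a subtree that fully prescribes its parent's acceleration, it fixes that acceleration and leaves the force free. In between, each forbidden direction of acceleration frees one direction of force. The number of forbidden directions varies with the configuration, but the total number of equations does not.

A planar example, with two in place of six, shows the difference. A unit point mass slides along the first axis relative to a parent with acceleration $(x,y)$. Its own acceleration $a$ is constrained by $[\,\varepsilon\ \ 1\,]\,a=0$. With no applied forces, (3) reduces to

$$p_x=0,\qquad \varepsilon^2p_y=(1+\varepsilon^2)\,y.$$

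Solving for the force gives the inertia $1+\varepsilon^{-2}$. This diverges as $\varepsilon\to0$ and must be replaced by the constraint $y=0$ at $\varepsilon=0$. The two unsolved equations are valid for every $\varepsilon$.

### B. Comparison with existing derivations

For hard constraints, [3] reaches the $O(n+m)$ bound by first deriving the whole PV recursion. It then splits the multipliers by an SVD at each joint, updates the inertia with one part, propagates the other, bounds the number of propagated rows, and reconstructs the multipliers. The LQR methods [8]–[11] likewise track constraints or feasible sets whose dimensions depend on the data. The proximal method [7] avoids this bookkeeping, but in general attains the hard constraints only in the limit, and so needs a convergence argument.

Section V has none of these steps. It uses mechanics only to know that (3) is nonsingular, and its only rank argument is that columns of a nonsingular matrix are independent. Squareness also removes the need to detect and discard dependent equations, which a general treewidth solver has to do.

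For part (a), working with (3) removes the expansion of quadratic cost-to-go functions. Carrying the residual removes the extended force propagators and the unrolled sums used in [3] to identify the OSIM. That identification is written out there for chains, while Section III-C covers trees directly.

### C. Limitations

Algorithm 2 proves the same bound as PV-early, but it is a different algorithm. It ignores symmetry and the identity blocks in (3), so a direct implementation should be expected to have a larger constant. We make no claim about running times or rounding errors. As in [3], internal kinematic loops and inequality constraints are not covered.

## VII. Conclusions and future work

For a tree with positive definite inertias and independent hard constraints on individual links, linear-time constrained dynamics follows from one observation: each elimination step meets six more equations than unknowns. The PV solver and its OSIM identity follow from the same link equations when the multipliers are kept until the end. Since the matrix sizes in Algorithm 2 do not depend on the configuration, a code-generated version that exploits the structure of (10) would be worth benchmarking.
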